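# A NEAREST-POINT PROOF OF THE AUBIN CRITERION RELATIVE TO NONCONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a set-valued mapping between Euclidean spaces with locally closed graph, Shi and Chao characterized the Aubin property relative to a locally closed, paratingentially Lipschitzian constraint set by means of graphical derivatives. We give a short proof of their theorem from the definitions. We take one nearest point of the graph in a weighted sum norm and write down the first-order condition there. No variational principle or iteration is needed, and the upper estimate for the Lipschitz modulus improves. The same argument proves their mean value inequality on a segment, with a closed graph in place of a compact one. We also show by an example that their coderivative form of the criterion needs a correction, and we prove a version with regular normals under the hypotheses above.

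**Keywords.** Relative Aubin property; Aubin criterion; Graphical derivative; Nearest point; Projectional coderivative; Mean value inequality.

## 1. Introduction

The solution set $S(x)$ of an optimization problem or a generalized equation usually depends on a parameter $x$. The Aubin property [1] expresses that this dependence is Lipschitzian near a reference pair $(\bar x,\bar y)$. It forces the problem to be solvable for every $x$ near $\bar x$, so it is unsuitable when only parameters in a set $\Omega$ are admissible. One then asks for the Aubin property *relative to* $\Omega$ [2, Definition 9.36].

Without constraints, two characterizations are classical: the Mordukhovich criterion [3], in terms of coderivatives, and the Aubin criterion [4, 5], in terms of graphical derivatives. Coderivative criteria were later found for convex constraint sets [6, 7] and smooth manifolds [8]. Shi and Chao [9] introduced the larger class of *paratingentially Lipschitzian* sets, in which chords stay uniformly away from being perpendicular to tangent cones. Their main result, [9, Theorem 3.2], is as follows. Suppose that $\Omega$ and the graph of $S$ are locally closed and that $\Omega$ is paratingentially Lipschitzian at $\bar x$ with modulus $\kappa_\Omega>0$. Then

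$$
c_{DS}\le \operatorname{lip}_\Omega S(\bar x;\bar y)\le \frac{c_{DS}+\theta}{1-\theta},\qquad \theta:=\sqrt{1-1/\kappa_\Omega^2}, \tag{1.1}
$$

where $c_{DS}$ is the upper limit of the relative inner norms of the graphical derivatives. Section 2 gives the definitions.

The only proof of (1.1) that we know is the one in [9]. It applies Ekeland's principle on the graph and balances the Ekeland parameter against the error made in replacing a chord by a tangent vector. Tangent conditions with such an error term go back to [4, Theorem 5.4.3]. In the unconstrained case, Pang [10] gives another argument, based on continuation along a segment followed by an iteration. On the dual side, the sufficiency proofs in [6, 7] also use Ekeland's principle.

The first contribution of this paper is a direct proof, in the same finite-dimensional setting and under the same hypotheses, of the stronger estimate

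$$
c_{DS}\le \operatorname{lip}_\Omega S(\bar x;\bar y)\le \kappa_\Omega\,c_{DS}. \tag{1.2}
$$

Given $y\in S(x)$ and another parameter $x'$, we take a point of the graph nearest to $(x',y)$ in the norm $L\|x\|+\|y\|$. If $L>\kappa_\Omega c_{DS}$, the first-order condition forces this point to lie over $x'$. Since it is no farther from $(x',y)$ than $(x,y)$ is, we obtain the Aubin property with constant $L$.

The ingredients are familiar. The minimization is an exact penalization of the constraint that the parameter equal $x'$ (see [11]). Comparing the distance to a value of a mapping with the distance to its graph is the idea of Thibault's graph regularity; see [12, Definition 2.4 and Proposition 2.5]. That a penalized minimization can replace Ekeland's principle in finite dimensions was observed by Hiriart-Urruty [13]. Euclidean projections onto the graph occur in [5, 10], where they serve to pass to convexified derivatives. What we add is the observation that one nearest point, in the right norm, proves the whole upper estimate.

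The second contribution concerns two further results of [9]. The coderivative criterion [9, Theorem 3.4] fails in one direction as stated, and we prove a corrected form. The mean value inequality [9, Theorem 6.1] follows from our argument in a few lines.

Section 2 collects definitions. Section 3 contains the complete proof of (1.2) and (1.1). Sections 4 and 5, which are not needed for it, treat coderivatives and the mean value inequality. Section 6 concludes.

**Notation.** $X$ and $Y$ are finite-dimensional real Hilbert spaces, $\mathbb B$ is the closed unit ball, and $d(w,C)$ is the distance from $w$ to $C$. For $S:X\rightrightarrows Y$ and $\Omega\subset X$ we write
$$G:=\operatorname{gph}S|_\Omega=\{(x,y):x\in\Omega,\ y\in S(x)\},$$
and $\bar z=(\bar x,\bar y)\in G$ is the reference point. For $L>0$ we put $\|(x,y)\|_L:=L\|x\|+\|y\|$.

## 2. Preliminaries

**Definition 2.1** (Tangent Cone). The tangent cone $T_C(z)$ to a set $C$ at $z\in C$ consists of all limits of sequences $w^k$ such that $z+t^kw^k\in C$ for some $t^k\downarrow0$. It is a closed cone.

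**Definition 2.2** (Relative Inner Norm, [9]). For $(x,y)\in G$, the graphical derivative is $DS|_\Omega(x;y)(u):=\{v:(u,v)\in T_G(x,y)\}$. With $\inf\emptyset=\infty$, set

$$
\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}:=\sup_{u\in T_\Omega(x)\cap\mathbb B}\ \inf_{v\in DS|_\Omega(x;y)(u)}\|v\|,
\qquad
c_{DS}:=\limsup_{(x,y)\xrightarrow{G}\bar z}\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}.
$$

As in [9], the point $(x,y)=\bar z$ is allowed in the upper limit. If the relative inner norm at $(x,y)$ is less than $c$, then by scaling

$$
\text{for each nonzero } u\in T_\Omega(x)\text{ there is } v \text{ with } (u,v)\in T_G(x,y)\text{ and }\|v\|<c\|u\|. \tag{2.1}
$$

**Definition 2.3** (Relative Aubin Property, [2]). Let $G$ be locally closed at $\bar z$. The mapping $S$ has the Aubin property relative to $\Omega$ at $\bar z$ if, for some $l\ge0$ and some neighborhoods $V$ of $\bar x$ and $W$ of $\bar y$,

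$$
S(x)\cap W\subset S(x')+l\|x-x'\|\mathbb B\qquad\text{for all }x,x'\in\Omega\cap V. \tag{2.2}
$$

The infimum of these $l$ is $\operatorname{lip}_\Omega S(\bar x;\bar y)$. It equals $\infty$ if there is no such $l$.

The next fact is [9, Lemma 3.2]. We include a proof.

**Lemma 2.1** (Projection onto a Cone). *If $T\subset X$ is a closed cone and $u\in\operatorname{Proj}_T(w)$, then*

$$
\langle w,u\rangle=\|u\|^2=\|w\|^2-d(w,T)^2. \tag{2.3}
$$

*Proof.* The function $t\mapsto\|w-tu\|^2$ on $(0,\infty)$ is minimal at $t=1$, which gives the first equality. Expanding $\|w-u\|^2$ gives the second. □

Thus all projections of $w$ have the same norm $\|\operatorname{Proj}_T(w)\|$, which is at most $\|w\|$.

**Definition 2.4** (Paratingentially Lipschitzian Sets, [9]). The set $\Omega$ is paratingentially Lipschitzian at $\bar x\in\Omega$ if, for some $\kappa\ge0$ and all $x,x'\in\Omega$ near $\bar x$,

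$$
\|x'-x\|\le\kappa\,\|\operatorname{Proj}_{T_\Omega(x)}(x'-x)\|. \tag{2.4}
$$

The infimum of these $\kappa$ is denoted by $\kappa_\Omega$. It is $0$ if $\bar x$ is isolated in $\Omega$, and at least $1$ otherwise.

## 3. Criterion for Relative Stability

### 3.1. Necessary Condition

The lower estimate holds for every constraint set. The argument is the standard one, also used in [9, Theorem 3.1].

**Theorem 3.1** (Lower Estimate). *If $G$ is locally closed at $\bar z$, then $c_{DS}\le\operatorname{lip}_\Omega S(\bar x;\bar y)$.*

*Proof.* Let (2.2) hold with $V$ and $W$ open. Take $(x,y)\in G\cap(V\times W)$ and $u\in T_\Omega(x)\cap\mathbb B$, and choose $u^k\to u$ and $t^k\downarrow0$ with $x+t^ku^k\in\Omega\cap V$. By (2.2) there are $v^k$ with $y+t^kv^k\in S(x+t^ku^k)$ and $\|v^k\|\le l\|u^k\|$. Any cluster point $v$ of $(v^k)$ satisfies $(u,v)\in T_G(x,y)$ and $\|v\|\le l$. Hence $c_{DS}\le l$. □

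### 3.2. Complete Characterization

We begin with the first-order condition at a nearest point.

**Lemma 3.1** (Nearest Points). *Let $(\hat x,\hat y)$ be a point of a set $G\subset X\times Y$ nearest to $(x',y)$ in the norm $\|\cdot\|_L$, and suppose that $w:=x'-\hat x\ne0$. Then*

$$
L\langle w,u\rangle\le\|w\|\,\|v\|\qquad\text{for all }(u,v)\in T_G(\hat x,\hat y). \tag{3.1}
$$

*Proof.* Choose $(u^k,v^k)\to(u,v)$ and $t^k\downarrow0$ with $(\hat x+t^ku^k,\hat y+t^kv^k)\in G$. Minimality and the triangle inequality give
$$
L\|w\|+\|\hat y-y\|\le L\|w-t^ku^k\|+\|\hat y-y\|+t^k\|v^k\|.
$$
Thus $L\big(\|w\|-\|w-t^ku^k\|\big)/t^k\le\|v^k\|$. The norm has gradient $w/\|w\|$ at $w$, so (3.1) follows as $k\to\infty$. □

**Theorem 3.2** (Generalized Aubin Criterion). *Suppose that $G$ is locally closed at $\bar z$ and that $\Omega$ is paratingentially Lipschitzian at $\bar x$ with $\kappa_\Omega>0$. Then*

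$$
c_{DS}\le\operatorname{lip}_\Omega S(\bar x;\bar y)\le\kappa_\Omega\,c_{DS}.
$$

*In particular, $S$ has the Aubin property relative to $\Omega$ at $\bar z$ if and only if $c_{DS}<\infty$. If $\kappa_\Omega=1$, then $\operatorname{lip}_\Omega S(\bar x;\bar y)=c_{DS}$.*

*Proof.* By Theorem 3.1 only the upper estimate remains, and we may assume $c_{DS}<\infty$. Fix $c>c_{DS}$ and $\kappa>\kappa_\Omega$, and put $L:=\kappa c$. Choose $r>0$ so small that, for $U:=\{z:\|z-\bar z\|_L\le2r\}$, the set $G\cap U$ is compact, (2.1) holds at each of its points, and (2.4) holds on $\Omega\cap(\bar x+\frac{2r}{L}\mathbb B)$.

Let $(x,y)\in G$ and $x'\in\Omega$ satisfy $\|(x',y)-\bar z\|_L\le r$. Let $(\hat x,\hat y)$ be a point of $G\cap U$ nearest to $(x',y)$ in $\|\cdot\|_L$. It is nearest in all of $G$, because $\bar z$ is at distance at most $r$ from $(x',y)$ and every point outside $U$ is at distance more than $r$.

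Suppose that $w:=x'-\hat x\neq0$, and take $u\in\operatorname{Proj}_{T_\Omega(\hat x)}(w)$. By (2.4), $\|w\|\le\kappa\|u\|$, so $u\ne0$. By (2.1), there is $v$ with $(u,v)\in T_G(\hat x,\hat y)$ and $\|v\|<c\|u\|$. Now (2.3) and (3.1) give

$$
L\|u\|^2=L\langle w,u\rangle\le\|w\|\,\|v\|<\kappa c\,\|u\|^2=L\|u\|^2,
$$

a contradiction. Hence $\hat x=x'$, and so $\hat y\in S(x')$. Comparing the nearest point $(x',\hat y)$ with the point $(x,y)\in G$, we get

$$
\|\hat y-y\|\le L\|x-x'\|.
$$

This proves (2.2) with $l=\kappa c$, $V=\bar x+\frac r{2L}\mathbb B$ and $W=\bar y+\frac r2\mathbb B$. Let $c\downarrow c_{DS}$ and $\kappa\downarrow\kappa_\Omega$. □

**Remark 3.1.** Theorem 3.2 contains all of [9, Theorem 3.2]. If $\Omega$ and $\operatorname{gph}S$ are locally closed, then so is $G=\operatorname{gph}S\cap(\Omega\times Y)$. Moreover, since $\kappa_\Omega\ge1$ and $0\le\theta<1$,
$$
\kappa_\Omega\le\kappa_\Omega^2=\frac1{1-\theta^2}\le\frac1{1-\theta}.
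$$
Hence (1.2) implies (1.1). The new upper bound is strictly smaller whenever $\kappa_\Omega>1$ and $c_{DS}<\infty$.

**Remark 3.2.** In [9], Ekeland's perturbation $\delta(\|x-\hat x\|+\|y-\hat y\|)$ charges for motion in both variables, and the error $w-u$ is bounded by the triangle inequality. This leads to the requirement $\theta+\delta(c+1)<1$ and to the shape of (1.1). Here motion in $x$ enters only through the distance to $x'$, and the error does not appear at all because it is orthogonal to $u$.

## 4. Coderivative Criterion

Let $\widehat N_G(z)$ be the polar cone of $T_G(z)$, and let $N_G(z):=\limsup_{z'\xrightarrow{G}z}\widehat N_G(z')$. The projectional coderivative [6] is defined as follows: $u\in D^*_{\Omega,\mathrm{proj}}S(\bar x;\bar y)(v)$ if $(u^k,\eta^k)\to(u,-v)$ for some sequences
$$
(x^k,y^k)\xrightarrow{G}\bar z,\qquad(\xi^k,\eta^k)\in N_G(x^k,y^k),\qquad u^k\in\operatorname{Proj}_{T_\Omega(x^k)}(\xi^k).
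$$

### 4.1. Counterexample

Under local closedness, [9, Theorem 3.3] asserts that $c_{DS}$ equals the outer norm of this mapping. For paratingentially Lipschitzian $\Omega$, [9, Theorem 3.4] asserts that the relative Aubin property is equivalent to $D^*_{\Omega,\mathrm{proj}}S(\bar x;\bar y)(0)=\{0\}$. The first assertion and the necessity part of the second fail as stated.

**Example 4.1** (A Constant Mapping on a Wedge). Let $\Omega:=\{x\in\mathbb R^2:x_2=|x_1|/2\}$, $S\equiv\mathbb R$ and $\bar z=(0,0)$. Clearly $\operatorname{lip}_\Omega S(0;0)=c_{DS}=0$.

We have $T_\Omega(0)=\Omega$. At any other point, the tangent cone is a line of slope $\pm\frac12$. All chords of $\Omega$ have slopes in $[-\frac12,\frac12]$, and $\cos(2\arctan\frac12)=\frac35$. So (2.4) holds with $\kappa=\frac53$.

The vector $\xi=(-1,2)$ is normal to the right branch of $\Omega$, so $(\xi,0)\in N_G(0,y)$ for every $y$. Its projection onto $T_\Omega(0)$ is $\frac45(-2,1)$. This nonzero vector therefore belongs to $D^*_{\Omega,\mathrm{proj}}S(0;0)(0)$, and the outer norm is infinite.

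The cause is that $T_\Omega(\cdot)$ is not inner semicontinuous, so a bound on projections of regular normals need not pass to limiting normals.

### 4.2. Characterization by Regular Normals

Put
$$
\hat c:=\limsup_{(x,y)\xrightarrow{G}\bar z}\ \sup\big\{\|\operatorname{Proj}_{T_\Omega(x)}(\xi)\|:(\xi,\eta)\in\widehat N_G(x,y),\ \|\eta\|\le1\big\}. \tag{4.1}
$$
A necessary condition in terms of regular normals and tangent cones appears in [6]. The first inequality below is the initial step of the proof of [9, Theorem 3.3].

**Theorem 4.1** (Regular Normal Criterion). *Under the hypotheses of Theorem 3.2,*
$$
\hat c\le c_{DS}\le\operatorname{lip}_\Omega S(\bar x;\bar y)\le\kappa_\Omega\,\hat c.
$$
*Moreover, $D^*_{\Omega,\mathrm{proj}}S(\bar x;\bar y)(0)=\{0\}$ implies the Aubin property relative to $\Omega$ at $\bar z$.*

*Proof.* Let $c>c_{DS}$, let $(x,y)\in G$ be near $\bar z$, and let $(\xi,\eta)$ be as in (4.1). For nonzero $u\in\operatorname{Proj}_{T_\Omega(x)}(\xi)$, take $v$ from (2.1). Then $\|u\|^2=\langle\xi,u\rangle\le-\langle\eta,v\rangle\le c\|u\|$. Hence $\hat c\le c_{DS}$. The second inequality is Theorem 3.1.

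For the third, assume $\hat c<\infty$, fix $c>\hat c$ and $\kappa>\kappa_\Omega$, and put $L:=\kappa c$. Choose $r$ and $U$ as in the proof of Theorem 3.2, replacing (2.1) by the requirement that the supremum in (4.1) be less than $c$ on $G\cap U$. Let $(x,y)\in G$ and $x'\in\Omega$ satisfy $\|(x',y)-\bar z\|_L\le r/2$. For $0<\varepsilon\le r/2$, consider the smoothed distance
$$
\varphi(p,q):=L\|p-x'\|+\sqrt{\|q-y\|^2+\varepsilon^2}.
$$
Since $\varphi(\bar z)\le r$ and $\varphi>r$ outside $U$, it attains its minimum over $G$ at some $(\hat x,\hat y)\in G\cap U$.

If $w:=x'-\hat x\ne0$, then $\varphi$ is differentiable there, and
$$-\nabla\varphi(\hat x,\hat y)=(Lw/\|w\|,\eta)\in\widehat N_G(\hat x,\hat y)\quad\text{with }\|\eta\|\le1.$$
By (2.4), the projection of $Lw/\|w\|$ onto $T_\Omega(\hat x)$ has norm at least $L/\kappa=c$, a contradiction. So $\hat y\in S(x')$ and $\|\hat y-y\|\le\varphi(x,y)=L\|x-x'\|+\varepsilon$. Letting $\varepsilon\downarrow0$ and using the compactness of $G\cap U$, we obtain (2.2) with $l=\kappa c$. Let $c\downarrow\hat c$ and $\kappa\downarrow\kappa_\Omega$.

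Finally, if the Aubin property fails, then $\hat c=\infty$. So there are regular normals $(\xi^k,\eta^k)$ at points of $G$ tending to $\bar z$, with $\|\eta^k\|\le1$ and with projections $u^k$ of $\xi^k$ satisfying $\|u^k\|\to\infty$. Dividing by $\|u^k\|$ and passing to a subsequence yields a unit vector in $D^*_{\Omega,\mathrm{proj}}S(\bar x;\bar y)(0)$. □

## 5. Global Aubin Criterion

Write $h$ for the Hausdorff distance. The next result is [9, Theorem 6.1], with compactness of the graph weakened to closedness. The proof in [9] joins local estimates by covering and continuation arguments. Lemma 3.1 is not local, so nothing has to be joined. A mean value inequality for multifunctions in terms of difference quotients is due to Ursescu [14].

**Theorem 5.1** (Mean Value Inequality). *Let $a\ne b$ and $[a,b]\subset\operatorname{dom}S$, and suppose that $G:=\operatorname{gph}S|_{[a,b]}$ is closed. Then*
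$$
h(S(a),S(b))\le M\|a-b\|,\qquad M:=\sup_{(x,y)\in G}\big|DS|_{[a,b]}(x;y)\big|^-_{T_{[a,b]}(x)}.
$$

*Proof.* Assume $M<\infty$, and take $L>M$ and $y\in S(a)$. Let $(\hat x,\hat y)$ be a point of $G$ nearest to $(b,y)$ in $\|\cdot\|_L$. The vector $w:=b-\hat x$ lies in $T_{[a,b]}(\hat x)$. If $w\ne0$, then (2.1) gives $(w,v)\in T_G(\hat x,\hat y)$ with $\|v\|<L\|w\|$, which contradicts (3.1) for $u=w$. Thus $\hat y\in S(b)$, and comparison with $(a,y)\in G$ gives $\|\hat y-y\|\le L\|a-b\|$. Let $L\downarrow M$, and then exchange $a$ and $b$. □

## 6. Conclusions

In finite dimensions, the Aubin criterion relative to a paratingentially Lipschitzian set follows from the existence of a nearest point of a locally closed graph and the differentiability of the Euclidean norm. The argument gives the upper bound $\kappa_\Omega c_{DS}$ and the mean value inequality. After smoothing, it also gives a criterion in terms of regular normals. It relies on compactness, so it does not extend as written to infinite dimensions. We do not claim that the factor $\kappa_\Omega$ is optimal when $\kappa_\Omega>1$.
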